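# The Price of Openness in Federated Learning: Tight Stability Radii in Terms of Local Steps and Client Retention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Fernando, Chen and Shahrampour showed that local SGD stays within a radius $O(\sqrt\kappa\,(r+\sigma/L))$ when clients join and leave. Here the clients are $L$-smooth with condition number $\kappa$, their minimizers have norm at most $r$, and $\sigma^2$ bounds the gradient variance. That bound depends neither on the number $H$ of local steps nor on the fraction $s$ of clients retained between rounds. We determine both dependences. At step size $1/L$, with $K\asymp 1+\kappa/H$, the worst-case radius is
$$\Theta\Big(r\sqrt{K\min\{K,\ 1+\ln H,\ 1/s\}}+\sqrt\kappa\,\sigma/L\Big).$$
For exact gradients we also find the leading constants. When $H\to\infty$ and $H\ln H=o(\kappa)$, the radius of open systems exceeds that of closed systems by the factor $(1+o(1))\sqrt{\tfrac12\ln H}$. This unbounded gap is absent for quadratic clients. It comes from convex functions on the plane for which gradient descent circles the minimizer while barely approaching it. In high dimension the gap persists with one i.i.d. client per round, and it disappears with two.

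## I. Introduction

In federated learning (FL) [1], a server sends its model to a group of clients, lets each take $H$ gradient steps on its own loss, and averages the results. Sun, Fernando, Chen and Shahrampour [2] studied *open* FL systems, whose clients change during training. The model then need not converge, and they ask instead how large it can become. Suppose that all losses are $\mu$-strongly convex and $L$-smooth, with minimizers of norm at most $r$. For local SGD they obtain the stability radius
$$r+\sqrt{\max(3,\kappa)}\sqrt{2r^2+\sigma^2/L^2},\qquad \kappa=L/\mu. \tag{1}$$

This radius is derived one iteration at a time, so it reflects neither local steps nor client turnover. Nor does the term $r\sqrt\kappa$ show that openness has a cost, since the sum of two fixed quadratics can already have its minimizer that far out [3]. We ask how far (1) improves when clients take several local steps, and whether an open system can be substantially less stable than every closed one.

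The paper makes three contributions.

- **[Tight radius]** We give matching upper and lower bounds for every $\kappa$, $H$, noise level and retention rate. Local steps reduce the first term of (1), and the noise term cannot be improved.
- **[The price of openness]** For exact gradients and large $H$, we determine the open and closed radii up to a factor $1+o(1)$, uniformly in $\kappa$. Their ratio is unbounded.
- **[Random arrivals]** We show that the gap does not require an adversarial order of arrivals. One i.i.d. client per round attains it, including the constant, whereas two per round remove it.

### A. Related Work

**Open multi-agent systems.** Hendrickx and Rabbat [3] proved that gradient descent on a function that changes at every step preserves a ball of radius $O(r\sqrt\kappa)$. The bound (1) extends their argument to SGD. They propose, as future work, the case in which functions change more slowly than the iterations. Theorem 3 below determines the radius in the single-agent version of that problem. Zamani, Glineur and Hendrickx [4] proved the tight bound $\frac r2(\sqrt\kappa+1/\sqrt\kappa)$ on the minimizer of a sum, which is the closed case with $H=1$.

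Open systems are also analyzed through contraction; see, for example, [5]. In our noiseless setting, contraction gives $O(r(1+\kappa/H))$. The best earlier bound that we know of is therefore of order $r\min\{\sqrt\kappa,1+\kappa/H\}$. At $H=\sqrt\kappa$ this is $r\sqrt\kappa$, while the true order is $r\kappa^{1/4}\sqrt{\ln\kappa}$.

**Fixed points of federated averaging.** The limit of a closed system and its bias are studied in [6]–[9]. For quadratics, Charles and Konečný [10] showed that local steps amount to descent on a better conditioned surrogate loss, which suggests the factor $\kappa/H$. Charles and Rush [11] showed that such a surrogate need not exist for general losses. Our logarithmic factor is an effect that quadratic losses cannot produce.

**Geometry of gradient descent.** We describe a local update by a complex multiplier, as in the scaled relative graphs of Ryu, Hannah and Yin [12]. Lemma 5 is a discrete form of a classical estimate for gradient flows [13], and related potentials appear in [14]. Functions whose gradient is a projection are a standard source of lower bounds. For example, Jeong and Hong [15] construct a planar trajectory of such a function backward in time to study step size schedules. Logarithms also arise in path lengths on quadratics [16] and in the last iterate of the subgradient method [17].

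## II. Problem Formulation

**Notation:** We work in $\mathbb R^d$, $d\ge2$, and identify the plane of the first two coordinates with $\mathbb C$. The imaginary unit is $\mathrm i$. We write $\mathbf B(0,r)$ for the closed Euclidean ball and $P_C$ for the projection onto a closed convex set $C$. For $\kappa>1$ and an integer $H\ge1$, put
$$\beta=1-\frac1\kappa,\qquad q=\beta^H,\qquad K=\frac1{1-q^2},\qquad \Lambda=\sum_{k=1}^H\frac1k .$$
Then $\ln H\le\Lambda\le1+\ln H$. The inequalities $1-2H/\kappa\le q^2\le e^{-2H/\kappa}$ give
$$\max\Big\{1,\frac{\kappa}{2H}\Big\}\le K\le1+\frac{\kappa}{2H}. \tag{2}$$

### A. Federated Learning Setup

Each client $i$ has a fixed loss $f_i$. Round $t$ has a finitely supported probability vector $\pi_t$ over clients. Each client in its support starts at the server model $x^{(t)}$, takes $H$ steps of SGD with step size $1/L$, and returns $Y_{t,i}$. The server sets
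$$x^{(t+1)}=\sum_i\pi_{t,i}Y_{t,i}.$$
The step size $1/L$ is the one at which (1) is computed in [2]. We write $G_f$ for the map given by $H$ exact gradient steps on $f$, and $G_i=G_{f_i}$.

### B. Open Federated Learning Architecture

The schedule $(\pi_t)$ is arbitrary but fixed in advance. Random arrivals are treated in Section III-D. A client whose loss changes counts as a departure followed by an arrival. The system has *retention at least* $s\in[0,1]$ if
$$\sum_i\min\{\pi_{t-1,i},\pi_{t,i}\}\ge s\qquad\text{for all }t\ge1 .$$
Thus $s=1$ describes closed systems and $s=0$ allows any turnover. With $N$ equally weighted clients per round, the condition says that at least $sN$ of them took part in the previous round.

### C. Stability in Open FL Systems

**Definition 1.** The radius $R(s)$ is the supremum of $\limsup_{t\to\infty}(\mathbb E\|x^{(t)}\|^2)^{1/2}$ over all starting points and all systems with retention at least $s$ that satisfy the assumptions below.

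For exact gradients, stability in [2] means that a ball is invariant. Each round is a contraction, so the limit superior does not depend on the starting point. Hence any ball around the origin that is invariant for all of these systems has radius at least $R(s)$, and our noiseless lower bounds apply to that notion too.

### D. Technical Assumptions

We keep the assumptions under which (1) was proved.

**Assumption 1.** Every $f_i$ belongs to the class $\mathcal F$ of $\mu$-strongly convex, $L$-smooth functions on $\mathbb R^d$ whose minimizer lies in $\mathbf B(0,r)$. Here $0<\mu<L$ and $r>0$.

**Assumption 2.** Conditionally on the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$.

One exact gradient step on $f\in\mathcal F$ is $\beta$-Lipschitz, so $G_f$ is $q$-Lipschitz. **In all proofs we take $L=1$**, so that $\mu=1-\beta$. This amounts to dividing the losses and $\sigma$ by $L$.

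## III. Main Results

### A. Local Steps Can Rotate the Model

Our lower bounds rest on the following construction.

**Proposition 1.** *Let $1\ge\delta_0\ge\dots\ge\delta_{H-1}>0$ and $\theta=\sum_k\delta_k\le\pi$. There is a number $w=me^{\mathrm i\theta}$ with*
$$q\exp\Big(-\sum_{k=0}^{H-1}(k+1)\delta_k^2\Big)\le m\le q$$
*and the following property. For all $x,x^\star\in\mathbb C$ with $|x^\star|\le r$, some $f\in\mathcal F$ with minimizer $x^\star$ satisfies $G_f(x)=x^\star+w(x-x^\star)$.*

*Proof.* For a compact convex set $C\subset\mathbb R^d$ containing $0$, define
$$f_C(z)=\tfrac12\|z\|^2-\tfrac\beta2\operatorname{dist}(z,C)^2=\tfrac\mu2\|z\|^2+\beta\max_{p\in C}\big(\langle p,z\rangle-\tfrac12\|p\|^2\big).$$
This function is $\mu$-strongly convex. Its gradient $\mu z+\beta P_C(z)$ is $1$-Lipschitz and vanishes at $0$. A gradient step on it is $z\mapsto\beta(z-P_C(z))$.

Put $\theta_k=\sum_{j<k}\delta_j$ and $n_k=e^{\mathrm i\theta_{k+1}}$. Start from $\rho_H=1$ and $a_{H-1}=0$, and for $k=H-1,\dots,0$ set
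$$\rho_k=\frac{\rho_{k+1}/\beta+a_k}{\cos\delta_k},\qquad b_k=\rho_k\sin\delta_k,\qquad a_{k-1}=a_k\cos\delta_k+b_k\sin\delta_k .$$
These numbers are nonnegative, and $\rho_k$ and $b_k$ are nonincreasing in $k$. Define
$$z_k=\rho_ke^{\mathrm i\theta_k},\qquad p_k=(a_k-\mathrm ib_k)n_k,\qquad C=\operatorname{conv}\{0,p_0,\dots,p_{H-1}\}.$$
Substitution gives
$$z_k-p_k=\frac{\rho_{k+1}}\beta\,n_k=\frac{z_{k+1}}\beta,\qquad p_{k+1}-p_k=\mathrm i\,c_kn_k,$$
where $c_k=b_k-b_{k+1}\cos\delta_{k+1}+a_{k+1}\sin\delta_{k+1}\ge0$. Therefore
$$\langle n_j,p_{k+1}-p_k\rangle=c_k\sin(\theta_{j+1}-\theta_{k+1}).$$
Since $\theta\le\pi$, this is nonnegative for $k<j$ and nonpositive for $k\ge j$. Also $\langle n_j,p_j\rangle=a_j\ge0$. Hence
$$\langle n_j,p\rangle\le\langle n_j,p_j\rangle\qquad\text{for all }p\in C. \tag{3}$$
As $z_j-p_j$ is a positive multiple of $n_j$, we get $P_C(z_j)=p_j$. So $z_0,\dots,z_H$ is a gradient descent trajectory of $f_C$, and $z_H=me^{\mathrm i\theta}z_0$ with $m=1/\rho_0\le q$.

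The recursion gives $a_k\le\sum_{j>k}\rho_j\sin^2\delta_j\le\rho_{k+1}\sum_{j>k}\delta_j^2$. Using $-\ln\cos\delta\le\delta^2$ on $[0,1]$, we obtain
$$\ln\frac{\beta\rho_k}{\rho_{k+1}}=\ln\Big(1+\frac{\beta a_k}{\rho_{k+1}}\Big)-\ln\cos\delta_k\le\sum_{j\ge k}\delta_j^2 .$$
Summing over $k$ gives $\ln(q/m)\le\sum_j(j+1)\delta_j^2$.

If $x\ne x^\star$, multiply all $z_k$ and $p_k$ by $(x-x^\star)/z_0$. This preserves the projections, and we take $f=f_C(\cdot-x^\star)$. If $x=x^\star$, any $f\in\mathcal F$ with that minimizer works. ∎

For $0<\theta\le\min\{\pi,\Lambda\}$, the choice $\delta_k=\theta/((k+1)\Lambda)$ gives a multiplier
$$w(\theta)=me^{\mathrm i\theta},\qquad qe^{-\theta^2/\Lambda}\le m\le q. \tag{4}$$
So for large $H$, a client can turn the model around its minimizer, even by a half turn, with almost no shrinkage beyond the factor $q$. Lemma 7 shows that the exponent $\theta^2/\Lambda$ is asymptotically optimal when $m$ is close to $1$.

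### B. Open FL System Stability: Local Steps and Retention

**Theorem 2.** *Let $s\in[0,1]$ and $\Gamma=\min\{K,\Lambda,1/s\}$, with $1/0=\infty$. Under Assumptions 1–2,*
$$\max\Big\{\frac{r\sqrt{K\Gamma}}{25},\ \sqrt{\frac\kappa2}\,\frac\sigma L\Big\}\le R(s)\le14\,r\sqrt{K\Gamma}+4\sqrt\kappa\,\frac\sigma L .$$
*The lower bound holds in the plane and with equal weights.*

The proofs of all three theorems are in Section V. The upper bound extends to all local iterates after adding $2r+\sqrt\kappa\,\sigma/L$, by (8) below.

By Theorem 2, retaining a constant fraction of the clients makes an open system as stable as a closed one, up to a constant. This includes systems with at least two equally weighted clients and at most one arrival and one departure per round. As $s$ decreases, the first term grows like $s^{-1/2}$ until it saturates at $1/s=\min\{K,\Lambda\}$.

### C. Open FL System Stability: Sharp Constants

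For $H\ge2$, put $\varepsilon=\ln(1/q)$ and
$$\Phi=\max_{0\le\theta\le\pi}\left(1+\frac{\sin^2(\theta/2)}{\sinh^2\big(\frac12(\varepsilon+\theta^2/\ln H)\big)}\right)^{1/2}.$$

**Theorem 3.** *Let $\sigma=0$.*

*(i) Closed systems satisfy $\frac{\Lambda}{\Lambda+1}\,r\sqrt K\le R(1)\le r\sqrt K$.*

*(ii) For $H\ge13$, open systems satisfy $r\Phi\le R(0)\le e^{22/\ln H}\,r\Phi$. The ball whose radius is this upper bound is invariant from round to round. As $H\to\infty$, with $\kappa$ allowed to vary,*
$$R(0)\sim r\sqrt{\tfrac12K\ln H}\quad\text{if }\frac K{\ln H}\to\infty,\qquad\quad R(0)\sim r\,\frac{1+q}{1-q}\quad\text{if }\frac K{\ln H}\to0 .$$

*(iii) If all clients are quadratic, then $\limsup_t\|x^{(t)}\|\le2r\sqrt K$ for every schedule.*

In view of (2), when $H\to\infty$ and $H\ln H=o(\kappa)$ we obtain
$$R(1)\sim r\sqrt{\frac{\kappa}{2H}},\qquad R(0)\sim\frac r2\sqrt{\frac{\kappa\ln H}{H}},\qquad \frac{R(0)}{R(1)}\sim\sqrt{\frac{\ln H}2}.$$
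In the second regime of (ii), the radius $r(1+q)/(1-q)$ is the one for arbitrary $q$-contractions with fixed points in $\mathbf B(0,r)$. There, convexity gives asymptotically no benefit beyond contraction.

### D. Open FL System Stability: Random Arrivals

Fix a finitely supported distribution on $\mathcal F$. In each round, let $N$ new, equally weighted clients draw their losses independently from it. Let $R_N^{\rm iid}$ be the supremum of $\limsup_t(\mathbb E\|x^{(t)}\|^2)^{1/2}$ over all such distributions and starting points.

**Theorem 4.** *Let $\sigma=0$.*

*(i) If $N\ge2$, then $R_N^{\rm iid}\le3r\sqrt K$.*

*(ii) If $H\to\infty$, $K/\ln H\to\infty$ and $d/K\to\infty$, then $R_1^{\rm iid}\sim R(0)\sim r\sqrt{\frac12K\ln H}$. A uniform distribution on $d$ losses attains this.*

## IV. Conclusions

We determined how the stability radius of local SGD depends on local steps and client retention. Openness has an unbounded cost, although it grows only like $\sqrt{\ln H}$. It requires many local steps, non-quadratic losses and almost complete turnover.

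The upper bounds hold for any step size $\eta<1/L$ after replacing $L$ by $1/\eta$. We proved matching lower bounds only for $\eta=1/L$. We leave open the sharp constant for $0<s<1$ and the behavior of $R_1^{\rm iid}$ in fixed dimension.

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[2] Y. Sun, H. Fernando, T. Chen, and S. Shahrampour, "On the stability analysis of open federated learning systems," arXiv:2209.12307, 2022.

[3] J. M. Hendrickx and M. G. Rabbat, "Stability of decentralized gradient descent in open multi-agent systems," IEEE CDC, 2020.

[4] M. Zamani, F. Glineur, and J. M. Hendrickx, "On the set of possible minimizers of a sum of convex functions," arXiv:2403.05467, 2024.

[5] D. Deplano, N. Bastianello, M. Franceschelli, and K. H. Johansson, "Optimization and learning in open multi-agent systems," arXiv:2501.16847, 2025.

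[6] R. Pathak and M. J. Wainwright, "FedSplit: An algorithmic framework for fast federated optimization," NeurIPS, 2020.

[7] G. Malinovskiy, D. Kovalev, E. Gasanov, L. Condat, and P. Richtárik, "From local SGD to local fixed-point methods for federated learning," ICML, 2020.

[8] K. K. Patel et al., "The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication," COLT, 2024.

[9] P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, and E. Moulines, "Refined analysis of federated averaging and federated Richardson–Romberg," arXiv:2412.01389, 2024.

[10] Z. Charles and J. Konečný, "Convergence and accuracy trade-offs in federated learning and meta-learning," AISTATS, 2021.

[11] Z. Charles and K. Rush, "Iterated vector fields and conservatism, with applications to federated learning," arXiv:2109.03973, 2021.

[12] E. K. Ryu, R. Hannah, and W. Yin, "Scaled relative graph: Nonexpansive operators via 2D Euclidean geometry," arXiv:1902.09788, 2019.

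[13] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[14] A. Taylor and F. Bach, "Stochastic first-order methods: Non-asymptotic and computer-aided analyses via potential functions," COLT, 2019.

[15] Y. Jeong and Y. Hong, "Silver rate is sharp for gradient descent," arXiv:2611.30100, 2026.

[16] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," JMLR, vol. 22, 2021.

[17] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," arXiv:2307.11134, 2023.

[18] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

## V. Omitted Proofs

Recall that $L=1$. Put $\lambda=\sum_{k=0}^{H-1}\frac1{2k+1}$, so that $\lambda\le\Lambda$ and $2\lambda\le2+\ln H$.

### A. Proof of Theorem 2

We begin with an energy inequality.

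**Lemma 5.** *Let $\varphi$ be convex and $1$-smooth with $\min\varphi=\varphi(0)=0$. For every $z$,*
$$\|z\|^2-\|z-\nabla\varphi(z)\|^2\ge2\varphi(z)\ge\|\nabla\varphi(z)\|^2. \tag{5}$$
*If $0<\gamma\le1$, $p_k=\nabla\varphi(z_k)$ and $z_{k+1}=\gamma(z_k-p_k)$, then*
$$2\sum_{k<H}\varphi(z_k)\ge\sum_{k<H}(2k+1)\|p_k\|^2. \tag{6}$$

*Proof.* By [18, Theorem 2.1.5], for all $u,v$,
$$\varphi(u)\ge\varphi(v)+\langle\nabla\varphi(v),u-v\rangle+\tfrac12\|\nabla\varphi(u)-\nabla\varphi(v)\|^2. \tag{7}$$
The pairs $(u,v)=(0,z)$ and $(z,0)$ give (5). In particular $\langle p_k,z_k\rangle\ge0$ and $\psi_k:=\varphi(z_k)-\frac12\|p_k\|^2\ge0$.

Now apply (7) to $(z_{k-1},z_k)$, using $z_{k-1}-z_k=p_{k-1}+(1/\gamma-1)z_k$. This gives $\psi_{k-1}\ge\psi_k+\|p_k\|^2$. Hence $2\varphi(z_k)\ge\|p_k\|^2+2\sum_{k<j<H}\|p_j\|^2$, and summing over $k$ proves (6). ∎

**Lemma 6.** *Let $f\in\mathcal F$ have minimizer $x^\star$, and let $G=G_f$. Let $x_k$ be the exact gradient iterates from $x$, and put*
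$$g_k=\nabla f(x_k),\qquad Q=\sum_{k<H}(2k+1)\|g_k\|^2.$$
*Let $Y$ be the result of $H$ SGD steps from $x$. Then:*

*(a) $\|Gx-x\|^2\le\Lambda Q$ and $\|G(Gx)-Gx\|^2\le Q$;*

*(b) $\mathbb E\|Y-Gx\|^2\le H\sigma^2$;*

*(c) $\mathbb E\|Y-x^\star\|^2\le q^2\|x-x^\star\|^2+\min\{H,\kappa/K\}\sigma^2$;*

*(d) $\mathbb E\|Y-x^\star\|^2\le\|x-x^\star\|^2-Q/2+2H\sigma^2$.*

*Proof.* The first part of (a) is the Cauchy–Schwarz inequality. The norms $\|g_k\|=\|x_{k+1}-x_k\|$ are nonincreasing, and $\sum_{k<H}(2k+1)=H^2$. So $\|G(Gx)-Gx\|^2\le H^2\|g_{H-1}\|^2\le Q$.

Let $X_k$ be the SGD iterates. For any exact gradient trajectory $y_k$, Assumption 2 gives
$$\mathbb E\|X_{k+1}-y_{k+1}\|^2\le\beta^2\,\mathbb E\|X_k-y_k\|^2+\sigma^2. \tag{8}$$
Taking $y_k=x_k$ gives $\mathbb E\|X_k-x_k\|^2\le k\sigma^2$, hence (b). Taking $y_k=x^\star$ gives (c), because $\sum_{k<H}\beta^{2k}=(1-q^2)/(1-\beta^2)\le\kappa/K$.

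For (d), translate so that $x^\star=0$ and $f(0)=0$. By (5),
$$\mathbb E\|X_{k+1}\|^2\le\mathbb E\|X_k\|^2-2\,\mathbb Ef(X_k)+\sigma^2.$$
By convexity,
$$2\,\mathbb Ef(X_k)\ge2f(x_k)-2\sqrt k\,\sigma\|g_k\|\ge2f(x_k)-k\|g_k\|^2-\sigma^2.$$
Sum over $k<H$, and use (6) with $\gamma=1$ together with $\sum_kk\|g_k\|^2\le Q/2$. ∎

**Upper bound by contraction.** Let $M_t=(\mathbb E\|x^{(t)}\|^2)^{1/2}$ and $M=\limsup_tM_t$. Lemma 6(c) and Minkowski's inequality give
$$M_{t+1}\le r+\big(q^2(M_t+r)^2+\kappa\sigma^2/K\big)^{1/2}.$$
So $M$ is finite. If $M\ge r$, then $(M-r)^2\le q^2(M+r)^2+\kappa\sigma^2/K$, which rearranges to $(M+r)^2\le4KMr+\kappa\sigma^2$. In all cases,
$$M\le4Kr+\sqrt\kappa\,\sigma.$$
This proves the upper bound when $\Gamma=K$. It also does so when $H>\kappa$, since then $K\le3/2$ and $\Gamma\ge1$.

**Upper bound by energy.** It remains to treat $H\le\kappa$ and $\Gamma=\min\{\Lambda,1/s\}$. Let $Q_{t,i}$ be the quantity $Q$ for $f_i$ at $x^{(t)}$. Define
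$$W_t=\mathbb E\sum_i\pi_{t,i}\Big(\|Y_{t,i}-x^{(t+1)}\|^2+\tfrac14Q_{t,i}\Big),\qquad D_t=\mathbb E\sum_i\pi_{t,i}\|Y_{t,i}-x^{(t)}\|^2 .$$
For one client started at $x$, we have
$$\|Y\|^2-\|x\|^2=\|Y-x^\star\|^2-\|x-x^\star\|^2+2\langle x^\star,Y-x\rangle .$$
Apply the average of Lemma 6(c) and 6(d), and use $\|x-x^\star\|^2\ge\frac12\|x\|^2-r^2$. This gives
$$\mathbb E\|Y\|^2+\tfrac14Q\le\Big(1-\frac1{4K}\Big)\|x\|^2+\frac{r^2}2+\frac32H\sigma^2+2r\,\mathbb E\|Y-x\|.$$
Since $\sum_i\pi_{t,i}\|Y_{t,i}\|^2=\|x^{(t+1)}\|^2+\sum_i\pi_{t,i}\|Y_{t,i}-x^{(t+1)}\|^2$, averaging over clients yields
$$M_{t+1}^2+W_t\le\Big(1-\frac1{4K}\Big)M_t^2+\frac{r^2}2+\frac32H\sigma^2+2r\sqrt{D_t}. \tag{9}$$

For $t\ge1$ let $Z_t=W_t+W_{t-1}+2H\sigma^2$. We claim that
$$D_t\le15\,\Gamma Z_t. \tag{10}$$
First, Lemma 6(a) and 6(b) give $D_t\le8\Lambda W_t+2H\sigma^2\le15\Lambda Z_t$.

Second, let $s>0$, and let client $i$ take part in rounds $t-1$ and $t$. Put $y=G_ix^{(t-1)}$. Since $G_i$ is nonexpansive, Lemma 6(a) gives
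$$\|G_ix^{(t)}-x^{(t)}\|\le2\|x^{(t)}-y\|+\|G_iy-y\|\le2\|x^{(t)}-y\|+\sqrt{Q_{t-1,i}}.$$
Consequently,
$$\begin{aligned}\|x^{(t+1)}-x^{(t)}\|\le{}&\|x^{(t+1)}-Y_{t,i}\|+\|Y_{t,i}-G_ix^{(t)}\|\\&+2\|x^{(t)}-Y_{t-1,i}\|+2\|Y_{t-1,i}-y\|+2\sqrt{Q_{t-1,i}/4}.\end{aligned}$$
The squared coefficients sum to $14$. Apply Cauchy–Schwarz, multiply by $\min\{\pi_{t-1,i},\pi_{t,i}\}$, sum over $i$, and take expectations. By Lemma 6(b),
$$s\,\mathbb E\|x^{(t+1)}-x^{(t)}\|^2\le14Z_t.$$
The variance decomposition gives $D_t\le W_t+\mathbb E\|x^{(t+1)}-x^{(t)}\|^2$, so $D_t\le15Z_t/s$. This proves (10).

By (10), $2r\sqrt{D_t}\le45\Gamma r^2+Z_t/3$. Substituting into (9) and using $\frac13\le\frac23(1-\frac1{4K})$, we get
$$M_{t+1}^2+\tfrac23W_t\le\Big(1-\frac1{4K}\Big)\big(M_t^2+\tfrac23W_{t-1}\big)+\big(45\Gamma+\tfrac12\big)r^2+\tfrac{13}6H\sigma^2 .$$
By (2), $KH\le\frac32\kappa$. Hence $M^2\le182\,K\Gamma r^2+13\kappa\sigma^2$, which proves the upper bound.

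**Lower bound.** Take a single client with loss $\frac\mu2\|x\|^2$ and independent additive noise of variance $\sigma^2$. Then $M^2=\sigma^2/(1-\beta^2)\ge\kappa\sigma^2/2$.

For the other term we use exact gradients. Fix $\tau\in[s,1)$ and a multiplier $w=w(\theta)$ from (4). Give weight $\tau$ to a permanent client with loss $\frac\mu2\|x\|^2$. In round $t$, give total weight $1-\tau$ to new clients that share the loss from Proposition 1 for the point $x^{(t)}$ and a minimizer $x_t^\star$. Starting from $x^{(0)}=0$, we get
$$x^{(t+1)}=vx^{(t)}+(1-\tau)(1-w)x_t^\star,\qquad v=\tau q+(1-\tau)w .$$
Choose $|x_t^\star|=r$ so that the two terms point in the same direction. The trajectory is deterministic, so the schedule can be fixed in advance. Letting $t\to\infty$ gives
$$R(s)\ge\frac{(1-\tau)\,r\,|1-w|}{1-|v|}. \tag{11}$$

Suppose that $\Gamma\ge2$. Take $\theta=\sqrt{\Gamma/K}\le1$ and $\tau=1/\lfloor\Gamma\rfloor$, realized by $\lfloor\Gamma\rfloor$ equally weighted clients. Then $s\le\tau\le\min\{\frac12,\frac3{2\Gamma}\}$. By (4),
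$$|1-w|\ge\sin\theta\ge0.8\,\theta,\qquad|q-w|\le q-m+\theta\le2\theta,\qquad1-m^2\le\frac1K+\frac{2\theta^2}\Lambda\le\frac3K .$$
Therefore
$$1-|v|\le1-|v|^2=\tau(1-q^2)+(1-\tau)(1-m^2)+\tau(1-\tau)|q-w|^2\le\frac3K+4\tau\theta^2\le\frac9K.$$
Now (11) gives $R(s)\ge\frac{0.4}9\,r\sqrt{K\Gamma}\ge\frac1{25}r\sqrt{K\Gamma}$.

If $\Gamma<2$, then $R(s)\ge R(1)\ge r\sqrt K/2$ suffices. This is the lower bound of Theorem 3(i), whose proof below does not use Theorem 2. ∎

### B. Proof of Theorem 3

Let $f\in\mathcal F$ have minimizer $x^\star$, and suppose that $G_fx\ne x^\star$. Define the *multiplier* of $(f,x)$ to be $w=me^{\mathrm i\theta}$, where
$$m=\frac{\|G_fx-x^\star\|}{\|x-x^\star\|}\in(0,q]$$
and $\theta\in[0,\pi]$ is the angle between $x-x^\star$ and $G_fx-x^\star$. The next lemma is a converse to (4), valid in every dimension.

**Lemma 7.** *Every multiplier satisfies $m^2\theta^2\le\lambda\min\{1-m^2,\ 2\ln(q/m)\}$.*

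*Proof.* Translate and rescale so that $x^\star=0$, $f(0)=0$ and $\|x\|=1$. The function $\varphi=(f-\frac\mu2\|\cdot\|^2)/\beta$ is convex and $1$-smooth, with minimum $0$ at $0$. The gradient iterates of $f$ satisfy $z_{k+1}=\beta y_k$, where $y_k=z_k-p_k$ and $p_k=\nabla\varphi(z_k)$. By (5),
$$m\le\|z_{k+1}\|\le\|y_k\|\le\|z_k\|\le1,\qquad\langle p_k,y_k\rangle\ge0.$$
So the component of $z_k=y_k+p_k$ along $y_k$ is at least $m$, and its orthogonal component has norm at most $\|p_k\|$. The angle $\delta_k$ between $z_k$ and $z_{k+1}$ is therefore acute, with $\delta_k\le\tan\delta_k\le\|p_k\|/m$.

Since $\theta\le\sum_k\delta_k$, Cauchy–Schwarz and Lemma 5 give
$$m^2\theta^2\le\lambda\sum_{k<H}(2k+1)\|p_k\|^2\le\lambda\sum_{k<H}\big(\|z_k\|^2-\|y_k\|^2\big).$$
The $k$-th term of the last sum is at most $\|z_k\|^2-\|z_{k+1}\|^2$. It is also at most
$$1-\frac{\|y_k\|^2}{\|z_k\|^2}\le2\ln\frac{\beta\|z_k\|}{\|z_{k+1}\|}.$$
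Both bounds telescope, which proves the lemma. ∎

**Part (i), upper bound.** In a closed system the weights $\pi_i$ are constant, and $x^{(t)}$ converges to the fixed point $x$ of $\sum_i\pi_iG_i$. Some client satisfies $\langle x,x\rangle\le\langle x,G_ix\rangle$. With $z=x-x_i^\star$, this gives
$$\langle x,z\rangle\le\langle x,G_ix-x_i^\star\rangle\le q\|x\|\|z\|.$$
Hence
$$r^2\ge\|x-z\|^2\ge\|x\|^2-2q\|x\|\|z\|+\|z\|^2\ge(1-q^2)\|x\|^2.$$

**Part (i), lower bound.** If $H\le2$ and $K<2$, the claimed bound is less than $r$, and one client with $\|x^\star\|=r$ suffices. Otherwise $\theta=\arccos q$ satisfies $\theta\le\Lambda$, since either $\Lambda\ge11/6>\pi/2$ or $\theta\le\pi/4$.

Take $w=w(\theta)$. Choose $|x^\star|=r$ with $(1-w)x^\star=r|1-w|$, and set
$$x=\frac{r|1-w|}{1-\operatorname{Re}w}.$$
Let one client have the loss from Proposition 1 for $(x,x^\star)$. Let a second have its mirror image under a sign change of the second coordinate. The average of their outputs is $(\operatorname{Re}w)x+r|1-w|=x$, so $x$ is the fixed point.

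We have $|1-w|\ge\sin\theta=K^{-1/2}$. Also $q^2\theta^2\le q^2\tan^2\theta=1/K$, so
$$1-\operatorname{Re}w=1-mq\le1-q^2+\frac{q^2\theta^2}\Lambda\le\frac{1+1/\Lambda}K.$$
Thus $x\ge\frac\Lambda{\Lambda+1}r\sqrt K$.

**Part (ii), lower bound.** For $w=e^{-\ell+\mathrm i\theta}$ with $\ell>0$,
$$\Big(\frac{|1-w|}{1-|w|}\Big)^2=1+\frac{\sin^2(\theta/2)}{\sinh^2(\ell/2)}. \tag{12}$$
If $H\ge13$, then $\Lambda>\pi$. So (4) applies to every $\theta\in(0,\pi]$, with $\ell\le\varepsilon+\theta^2/\ln H$. Inequality (11) with $\tau=0$ gives $R(0)\ge r\Phi$.

**Part (ii), upper bound.** Suppose that $\bar R\ge r$ satisfies
$$r|1-w|\le(1-m)\bar R \tag{13}$$
for every multiplier of every client. Given a client and a point $x$ with $Gx\ne x^\star$, write $Gx-x^\star=mU(x-x^\star)$. Here $U$ rotates a plane by $\theta$ and fixes its orthogonal complement. Then $\|I-mU\|=|1-w|$, so
$$\|Gx\|=\|mUx+(I-mU)x^\star\|\le m\|x\|+(1-m)\bar R .$$
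If $Gx=x^\star$, then $\|Gx\|\le\bar R$. Averaging over clients gives
$$(\|x^{(t+1)}\|-\bar R)_+\le q\,(\|x^{(t)}\|-\bar R)_+ . \tag{14}$$
Thus $\mathbf B(0,\bar R)$ is invariant and attracting.

We verify (13) for $\bar R=e^{22/\ln H}r\Phi$. Let $\ell=\ln(1/m)$ and $\ell'=\varepsilon+\theta^2/\ln H$. Using both bounds of Lemma 7 and $2\lambda\le2+\ln H$,
$$\ell'-\ell\le\frac{\theta^2}{\ln H}-\frac{m^2\theta^2}{2\lambda}\le\frac{(1-m^2)\theta^2}{\ln H}+\frac{m^2\theta^2}{\lambda\ln H}\le\frac{(\pi^2+1)(1-m^2)}{\ln H}.$$
The function $\ln\sinh$ is concave, and $\coth(\ell/2)=\frac{1+m}{1-m}$. Hence
$$\ln\frac{\sinh(\ell'/2)}{\sinh(\ell/2)}\le\frac{1+m}{2(1-m)}\,(\ell'-\ell)\le\frac{22}{\ln H}.$$
Together with (12), this proves (13).

**Part (ii), asymptotics.** We have shown that $R(0)\sim r\Phi$, uniformly in $\kappa$.

If $K/\ln H\to\infty$, then $\varepsilon\sim1/(2K)$. The inequalities $\sin u\le u\le\sinh u$ give
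$$\Phi^2\le1+\max_\theta\frac{\theta^2}{(\varepsilon+\theta^2/\ln H)^2}\le1+\frac{\ln H}{4\varepsilon}.$$
The choice $\theta^2=\varepsilon\ln H\to0$ attains this asymptotically, so $\Phi^2\sim\frac12K\ln H$.

If $K/\ln H\to0$, use $\Phi\le\coth(\varepsilon/2)=\frac{1+q}{1-q}$. The choice $\theta=\pi$ gives $\Phi\ge\frac{1+m}{1-m}$ with $m=qe^{-\pi^2/\ln H}$. The two bounds agree asymptotically because $q-m\le\pi^2/\ln H=o(1-q)$.

**Part (iii).** For a quadratic loss, $Gx-x^\star=A(x-x^\star)$ with $A$ symmetric and $0\preceq A\preceq qI$. Thus $\langle z,Az\rangle\ge\|Az\|^2$, so $\cos\theta\ge m$ and $|1-w|^2\le1-m^2$. It follows that
$$\frac{|1-w|^2}{(1-m)^2}\le\frac{1+q}{1-q}\le4K.$$
So (13) holds with $\bar R=2r\sqrt K$, and (14) applies. ∎

### C. Proof of Theorem 4

**Part (i).** The mean map $\mathbb E\,G_f$ is the server map of a closed system. By Theorem 3(i), its fixed point $\bar x$ has norm at most $r\sqrt K$.

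Let $u=G_f\bar x-\bar x$, so that $\mathbb Eu=0$. The inequality $\|G_f\bar x-x^\star\|\le\|\bar x-x^\star\|$ gives $\|u\|^2\le2\langle u,x^\star-\bar x\rangle$. Taking expectations, $\mathbb E\|u\|^2\le2r\,\mathbb E\|u\|$, and so $\mathbb E\|u\|^2\le4r^2$.

Condition on $x^{(t)}=x$ and put $v=G_fx-G_f\bar x$. Then $x^{(t+1)}-\bar x$ is the mean of $N\ge2$ independent copies of $u+v$. Therefore
$$\begin{aligned}\mathbb E\|x^{(t+1)}-\bar x\|^2&=\|\mathbb Ev\|^2+\tfrac1N\,\mathbb E\|u+v-\mathbb Ev\|^2\\&\le\mathbb E\|v\|^2+\mathbb E\|u\|^2\le q^2\|x-\bar x\|^2+4r^2 .\end{aligned}$$
It follows that $\limsup_t\mathbb E\|x^{(t)}-\bar x\|^2\le4Kr^2$, which proves (i).

**Part (ii).** The upper bound follows from (14), which holds for every sequence of clients. For the lower bound, we construct for each coordinate $j$ a client that preserves the norm of every point of a large sphere in $e_j^\perp$.

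*Step 1: the planar trajectory.* Let $\delta=(2K\Lambda)^{-1/2}$. Apply Proposition 1 with $\delta_0=3\delta$ and $\delta_k=\delta/(k+1)$ for $k\ge1$. Then
$$\theta=(\Lambda+2)\delta\to0,\qquad1-m^2\le\frac1K+2(\Lambda+8)\delta^2=(4\Lambda+16)\delta^2\to0.$$
For $0\le\alpha\le\theta$, let
$$F(\alpha)=m^2-1+2\sin\alpha\,\big(\sin\alpha+m\sin(\theta-\alpha)\big).$$
Since $\sin\alpha+\sin(\theta-\alpha)\ge\sin\theta$, we have $F(\alpha)\ge m^2-1+2m\sin\alpha\sin\theta$. Put
$$\alpha_1=\arcsin\frac{1-m^2}{2m\sin\theta}\le(2+o(1))\delta.$$
Eventually $\alpha_1\le\delta_0\le\theta\le\pi/2$, and then $F(0)<0\le F(\alpha_1)$. Fix a root $\alpha\in(0,\alpha_1]$ of $F$ and set
$$S=r\cot\alpha\ge(1-o(1))\,r\sqrt{K\Lambda/2}.$$
Since $S-\mathrm ir=(r/\sin\alpha)e^{-\mathrm i\alpha}$, we get
$$\big|\mathrm ir+w(S-\mathrm ir)\big|^2-S^2=\frac{r^2F(\alpha)}{\sin^2\alpha}=0. \tag{15}$$

*Step 2: rotating about an axis.* Rotate the construction of Proposition 1 by $-\alpha$, and scale $z_k$ and $p_k$ so that $z_0=S-\mathrm ir$. The unit vector $n_k$ now has argument $\theta_{k+1}-\alpha\in[0,\pi/2]$. The point $p_k$ is a positive multiple of $(a_k-\mathrm ib_k)n_k$. Hence $\operatorname{Re}n_k\ge0$ and $\operatorname{Re}p_k\ge0$.

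Fix a coordinate $j$. For each unit vector $u\perp e_j$, define the isometry $J_uz=(\operatorname{Re}z)u+(\operatorname{Im}z)e_j$ from $\mathbb C$ into $\mathbb R^d$. Let $C_j$ be the convex hull of $0$ and all points $J_up_k$, which is compact. The two sign conditions and (3) give, for all $u,u',k,l$,
$$\langle J_un_k,J_{u'}p_l\rangle\le\langle n_k,p_l\rangle\le\langle n_k,p_k\rangle=\langle J_un_k,J_up_k\rangle ,$$
and the last quantity is nonnegative. Therefore $P_{C_j}(J_uz_k)=J_up_k$.

Let $f_j=f_{C_j}(\cdot-re_j)\in\mathcal F$. Gradient descent on $f_j$ from $Su$ follows the points $re_j+J_uz_k$. By (15),
$$\|G_j(Su)\|=S\qquad\text{for every unit vector }u\perp e_j .$$

*Step 3: sampling.* For $x\ne0$, let $x'$ be its projection onto $e_j^\perp$. Choose a unit vector $u\perp e_j$ with $x'=\|x'\|u\,$. Then
$$(\|G_jx\|-S)^2\le q^2\|x-Su\|^2=q^2\Big((\|x\|-S)^2+2S(\|x\|-\|x'\|)\Big).$$
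Moreover $\|x\|-\|x'\|\le\langle x,e_j\rangle^2/\|x\|$. Averaging over a uniform $j$ gives
$$\mathbb E_j(\|G_jx\|-S)^2\le q^2(\|x\|-S)^2+\frac{2S\|x\|}d ,$$
which also holds at $x=0$ by continuity.

Start with $\|x^{(0)}\|=S$, and put $E_t=\mathbb E(\|x^{(t)}\|-S)^2$. Then
$$E_{t+1}\le q^2E_t+\frac{2S(S+\sqrt{E_t})}d.$$
For $d\ge4K$, induction using $q^2K+1=K$ shows that $E_t\le4KS^2/d\le S^2$ for all $t$. Consequently,
$$\big(\mathbb E\|x^{(t)}\|^2\big)^{1/2}\ge S\big(1-2\sqrt{K/d}\big)\ge(1-o(1))\,r\sqrt{\tfrac12K\ln H}$$
for every $t$. ∎
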